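# The Price of Improved Regret for Bandit Learning in Matching Markets

Claude

*Autonomous unpublished manuscript*

**Abstract**

In bandit learning for two-sided matching markets, $N$ players learn their preferences over $K$ arms through repeated matchings. Explore-then-commit algorithms have player-optimal stable regret $O(K\log T/\Delta^2)$, where $T$ is the horizon and $\Delta$ is a preference gap, and they are unstable for the same order of rounds. Kong, Wang and Li reduced the regret to $O(N^2\log T/\Delta^2+K\log T/\Delta)$, and their experiments also show fewer unstable rounds. In this paper, we prove that the two objectives conflict. When $K$ is large and $\Delta$ is small, the optimal number of unstable rounds under their regret guarantee is $\Theta(K(\log T+D\log K)/\Delta^2)$, where $D$ is the number of steps of the offline Gale-Shapley algorithm, capped at $N$. Without the guarantee it is $\Theta(K\log T/\Delta^2)$. For polynomial horizons, removing $K$ from the main regret term therefore multiplies the worst-case instability by $\Theta(N)$. The algorithm attaining our bound also lowers the coefficient of $\log T$ in the regret to $O(N/\Delta^2+K/\Delta)$. In addition, we show that the conflict disappears under the $\alpha$-condition when each player's top $N+1$ arms are separated and $K\ge N^2$.

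## 1 Introduction

Two-sided matching markets model settings such as hiring and advertising, in which both sides rank their possible partners. The standard solution is a stable matching, which the Gale-Shapley (GS) algorithm computes from the rankings [6]. On an online platform, an employer often learns a worker's value only by hiring that worker, so the rankings must be learned while the market runs.

Liu *et al.* [14] formulate this as a multi-armed bandit problem with $N$ players and $K$ arms. Each player's regret is measured against its partner in the player-optimal stable matching. Zhang *et al.* [23] and Kong and Li [10] obtain regret $O(K\log T/\Delta^2)$ by letting all players explore all arms and then running GS. Kong, Wang and Li [11] observe that this is wasteful when $K\gg N$. In their adaptive online Gale-Shapley (AOGS) algorithm, a player explores only when it needs a new arm. The regret becomes

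$$O\left(N^2\log T/\Delta^2+K\log T/\Delta\right), \tag{1}$$

so $K$ no longer multiplies $1/\Delta^2$.

The experiments in [11] report a second quantity, the number of rounds in which the matching is not the player-optimal stable one. We call it the *instability*. AOGS beats its baselines on both quantities, but only its regret is analyzed. For explore-then-commit algorithms, one argument bounds both. This raises a question: *can $K$ be removed from the main regret term without slowing the market's convergence?*

With one player the answer is yes, since UCB has regret $O(K\log T/\Delta)$ and makes $O(K\log T/\Delta^2)$ suboptimal pulls [1]. In a market the answer is no. A player with low regret cannot afford to search for a replacement arm until it is confident of losing its present one. Along a chain of rejections, the players must therefore search one after another. Our contributions are as follows.

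- We give a centralized search-then-verify algorithm for general markets. Its regret is $O(NL/\Delta^2+K\log T/\Delta)$ and its instability is $O(KL/\Delta^2)$, where $L=\log T+D\log K$ and $D\le N$ is the depth of offline GS. This regret bound is never worse than (1).
- We prove a matching lower bound. Every algorithm with regret at most $K^{1-\gamma}/\Delta^2$, for a constant $\gamma>0$, has instability $\Omega(KL/\Delta^2)$, even under serial dictatorship. A factor polynomial in $D$ already appears when the regret is a small constant fraction of $K/\Delta^2$. In general markets, the delay also shows up in the regret of the arms.
- We examine the stronger assumption that each player's top $N+1$ arms are separated. The lower bound survives in general markets. Under the $\alpha$-condition with $K\ge N^2$, our algorithm has no slowdown.

| | Regret of each player | Instability | Setting |
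|---|---|---|---|
| Kong and Li [10] | $O(K\log T/\Delta_N^2)$ | $O(K\log T/\Delta_N^2)$ | general |
| Kong, Wang and Li [11] | $O(N^2\log T/\Delta^2+K\log T/\Delta)$ | no bound given | general |
| Theorem 4.1 | $O(NL/\Delta^2+K\log T/\Delta)$ | $O(KL/\Delta^2)$ | general |
| Theorem 4.1, eager version | $O((N\log T+K\log K)/\Delta^2+K\log T/\Delta)$ | $O(K\log T/\Delta^2)$ | general |
| Theorem 5.1 | if at most $K^{1-\gamma}/\Delta^2$ | $\Omega(KL/\Delta^2)$ | serial dictatorship |
| Theorem 5.2 | if at most $K^{1-\gamma}/\Delta_N^2$ | $\Omega(KL/\Delta_N^2)$ with $D=N$ | general |
| Theorem 6.2 | $O(NL/\Delta^2+K\log T/\Delta)$ | $O((K\log T+N^2\log K)/\Delta_N^2)$ | $\alpha$-condition |

Table 1: Regret and instability, with $L=\log T+D\log K$. The gaps $\Delta\ge\Delta_N$ and the depth $D$ are given in Definition 3.1. Our upper bounds are centralized. Our lower bounds hold for centralized algorithms, and hence also for decentralized ones.

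## 2 Related Work

After Liu *et al.* [14], most works on this model bound the players' regret. For serial dictatorship, where all arms share one ranking, Sankararaman *et al.* [18] prove a lower bound of $\Omega(\max\{N\log T/\Delta^2,K\log T/\Delta\})$, and Wang and Li [20] give an upper bound of the same form. Xu *et al.* [21] describe how regret can be traded between players in a fixed serial dictatorship. For general markets, the closest work is [11], which Kunisetty and Ghosh [12] extend to prospect-theoretic utilities. Our search procedure takes from [11] the idea of making a GS proposal only after confidence bounds justify it.

Instability has been studied as a separate objective. Basu [2] calls the number of unstable rounds the binary stable regret, and gives a logarithmic upper bound and an asymptotic lower bound. Chen *et al.* [4] count the rounds that miss the player-optimal matching and prove an asymptotic lower bound of $\Omega(K\log T/\Delta^2)$. We know of no earlier result showing that a better regret bound forces a larger order of instability in this model. The effect cannot be seen in the limit $T\to\infty$, although it dominates for horizons up to $K^D$.

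For one player, trade-offs between regret and identification are studied in [17, 22, 24]. Ours is caused by competition and needs several players. Wang *et al.* [19] use the word instability for a different quantity, the dispersion of pull counts.

We also borrow several techniques. Finding a candidate at low confidence and then verifying it is due to Karnin [7]. Long rejection chains are a known obstacle to fast distributed stable matching [9]. Hiding one better arm among many is a standard lower-bound device [15]. Lemma B.2 extends the binary-search argument of Ergün *et al.* [5] for testing sortedness.

## 3 Setting

There are players $p_1,\dots,p_N$ and arms $a_1,\dots,a_K$, with $2\le N\le K\le T$. Player $p_i$ has distinct unknown utilities $\mu_{i,j}\in(0,1]$. Arm $a_j$ has distinct known utilities $\pi_{j,i}\in(0,1]$. Being unmatched has utility zero.

In round $t$, each player selects an arm, and each arm accepts its favorite among the players selecting it. If $a_j$ accepts $p_i$, the reward $X_i(t)$ is an independent draw from a fixed 1-subgaussian distribution with mean $\mu_{i,j}$. A rejected player receives zero. We write $\bar A(t)$ for the resulting matching. A centralized algorithm sees all past rewards and chooses all selections.

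A matching is stable if no player and arm prefer each other to their partners. Let $m^*$ be the player-optimal stable matching, and let $\mu_i^*=\mu_{i,m_i^*}$. The regret and the instability are

$$Reg_i(T)=\mathbb E\left[\sum_{t=1}^T\big(\mu_i^*-X_i(t)\big)\right],\qquad Ins(T)=\mathbb E\left[\sum_{t=1}^T\mathbb 1\{\bar A(t)\ne m^*\}\right].$$

The regret of an arm is its expected total utility shortfall relative to $m^*$. The regret of every player and every arm is at most $Ins(T)$.

In offline GS, a *free* player proposes to the best arm it has not yet tried. Each arm *holds* its best proposer so far, and its other proposers become free. Let $r_i$ be the rank of $m_i^*$ in $p_i$'s list. Whatever the order of proposals, $p_i$ proposes to exactly its top $r_i$ arms and the outcome is $m^*$ [6, 16]. An arm that has received a proposal always holds a player, so $r_i\le N$. In one *step* of offline GS, all free players propose simultaneously.

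**Definition 3.1.** The gap $\Delta$ is the minimum, over players $p_i$, of the utility difference between two of $p_i$'s top $\min\{r_i+1,K\}$ arms. The gap $\Delta_N\le\Delta$ is defined in the same way from the top $\min\{N+1,K\}$ arms. The depth $D$ is the smaller of $N$ and the number of steps of offline GS.

The two gaps are those of [11], where they are called $\mathrm{gap}_4$ and $\mathrm{gap}_3$. A player proposes at most once per step, so $r_i\le D$.

## 4 Search-then-Verify Algorithm for General Markets

Algorithm 1 runs in epochs of increasing precision. In each epoch, SEARCH simulates GS and explores only for players that are free in the simulation. This part is sequential, so we run it at a low confidence level. It returns the list of proposals made by each player. VERIFY then checks all lists in parallel at a high confidence level. The algorithm knows neither $\Delta$ nor $D$.

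Each call to a procedure has a precision $\varepsilon$ and a sample cap $n$, and starts with no data. Let $T_{i,j}$ be the number of rewards it has recorded for $(p_i,a_j)$, and let $\hat\mu_{i,j,s}$ be the mean of the first $s$ of them. Arm $a_j$ is *full* for $p_i$ if $T_{i,j}=n$. Define

$$w(s)=\varepsilon\,(n/s)^{2/3},\qquad \mathrm{UCB}_{i,j}=\min_{1\le s\le T_{i,j}}\big(\hat\mu_{i,j,s}+w(s)\big),\qquad \mathrm{LCB}_{i,j}=\hat\mu_{i,j,T_{i,j}}-w(T_{i,j}).$$

The two bounds are $+\infty$ and $-\infty$ when $T_{i,j}=0$. Note that $\mathrm{UCB}_{i,j}$ never increases during a call.

In SEARCH, $\mathcal A_i$ is the set of arms to which $p_i$ has not yet proposed in the simulation. An arm $j\in\mathcal A_i$ is *live* if $\mathrm{UCB}_{i,j}\ge\max_{j'\in\mathcal A_i}\mathrm{LCB}_{i,j'}$. Simulated proposals take no rounds. In a real round, any player left without an assignment is placed on an unused arm. Rewards are discarded unless the algorithm says to record them. Players always select distinct arms, so all are accepted.

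**Algorithm 1** search-then-verify

```
 1: for ℓ = 1, 2, ... do
 2:    ε = 2^(-ℓ);  n = ⌈72 log K / ε²⌉;  n' = ⌈72 log T / ε²⌉
 3:    if SEARCH(ε, n) returns lists and a matching m,
          and VERIFY(ε, n') accepts them, then play m until round T

    SEARCH(ε, n):
 4: all players are free; every list is empty; A_i = [K] for all i
 5: loop
 6:    while some free p_i has j in A_i with LCB_ij > UCB_ij' for all other j' in A_i do
 7:       simulate the proposal of p_i to a_j; move j from A_i to the end of p_i's list
 8:    if no player is free then return the lists and the held matching m
 9:    if all live arms of some free player are full then return FAIL
10:    play one round:
          in index order, each free p_i takes the arm of largest UCB among the
          non-full arms of A_i not yet taken, if any, and records the reward;
          each held player takes the arm holding it, if that arm is not taken

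    VERIFY(ε, n'), where B is the set of N arms used by m:
11: play N n' rounds of round-robin on B, recording all rewards
12: for t = 1, ..., K n' do
13:    each p_i considers j = 1 + ((i + t) mod K);
          if j is not in B and UCB_ij ≥ LCB_{i,m_i}, it takes a_j and records the reward;
          otherwise it takes m_i
14: accept if, for every p_i with list (j_1, ..., j_r) and every u ≤ r,
       LCB_{i,j_u} > UCB_ij for all j outside {j_1, ..., j_u}
```

The *eager version* differs in one place. SEARCH begins with $Kn$ recorded rounds of round-robin on all arms. Every arm is then full for every player, so the call returns before reaching Line 10.

### 4.1 Theoretical Results

**Theorem 4.1.** *In every market, Algorithm 1 satisfies, for each player $p_i$,*

$$Reg_i(T)=O\left(\frac{N(\log T+D\log K)}{\Delta^2}+\frac{K\log T}{\Delta}\right),\qquad Ins(T)=O\left(\frac{K(\log T+D\log K)}{\Delta^2}\right).$$

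*The eager version satisfies*

$$Reg_i(T)=O\left(\frac{N\log T+K\log K}{\Delta^2}+\frac{K\log T}{\Delta}\right),\qquad Ins(T)=O\left(\frac{K\log T}{\Delta^2}\right).$$

The proof is in Appendix A.

**Comparison with AOGS.** Since $D\le N$ and $K\le T$, the first regret bound implies (1). Its coefficient of $\log T$ is $N/\Delta^2+K/\Delta$. This has the form of the lower bound in [18], although that bound uses a different definition of the gap.

**The two confidence levels.** A wrong proposal in SEARCH can make a player explore $K$ poor arms. An error probability of order $1/K^2$ makes the expected cost of this negligible. Only the final commitment needs an error probability polynomially small in $T$. This is why $D$ multiplies $\log K$ and not $\log T$.

## 5 Lower Bound on Instability

We now show that the term $DK\log K/\Delta^2$ is necessary. In this section $\Delta$ and $D$ are parameters. Let $\mathcal M(\Delta,D)$ be the class of markets with unit-variance Gaussian rewards, gap at least $\Delta$ and depth at most $D$. The algorithm may be centralized and randomized, and may know all parameters.

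### 5.1 Theoretical Results

**Theorem 5.1.** *There are absolute constants $c,\rho_0>0$ with the following property. Let $2\le D\le N\le K/2$, $0<\Delta\le1/8$, $T\ge(K/\Delta)^6$ and $1/T\le\rho\le\rho_0$. Let $\mathcal C$ be the set of serial dictatorships in $\mathcal M(\Delta,D)$.*

*(a) Every algorithm has $Ins(T)\ge cK\log T/\Delta^2$ on some market in $\mathcal C$.*

*(b) If an algorithm has $Reg_i(T)\le\rho K/\Delta^2$ for all players on all markets in $\mathcal C$, then on some market in $\mathcal C$,*

$$Ins(T)\ge c\,\frac{K}{\Delta^2}\left(\log T+D^{1-\sqrt\rho}\,\log\frac1\rho\right).$$

The next theorem shows that the bound is not caused by the choice of gap, and that an arm pays for the delay.

**Theorem 5.2.** *Let $D=N$ and $\Delta\le1/(4N)$. Then Theorem 5.1 also holds when $\mathcal C$ is the set of markets in $\mathcal M(\Delta,N)$ with $\Delta_N\ge\Delta$. The market in part (b) has a unique stable matching. If $N^{1-\sqrt\rho}\ge16$, one of its arms has regret at least $cN^{1-\sqrt\rho}K\log(1/\rho)/\Delta^2$.*

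Both proofs are in Appendix C. We have not optimized the constants. In both theorems the market in part (b) has a unique stable matching, so the rounds counted there are not stable at all. Combining the upper and lower bounds determines the price of guarantee (1).

**Corollary 5.3.** *Fix $\gamma\in(0,1)$, and fix a constant $C_0\ge1$ in (1) that is large enough for Algorithm 1. Let $2\le D\le N$, let $K$ be sufficiently large, and suppose that*

$$T\ge(K/\Delta)^6\qquad\text{and}\qquad (N^2/K+\Delta)\log T\le K^{-\gamma}.$$

*Among algorithms satisfying (1) on $\mathcal M(\Delta,D)$, the smallest worst-case instability on this class is*

$$\Theta\left(K(\log T+D\log K)/\Delta^2\right).$$

*Among all algorithms it is $\Theta(K\log T/\Delta^2)$.*

*Proof.* Theorem 4.1 gives both upper bounds. Guarantee (1) is at most $\rho K/\Delta^2$ for $\rho=C_0K^{-\gamma}$. For large $K$, the hypotheses of Theorem 5.1 hold, $\log(1/\rho)=\Omega(\log K)$, and $D^{\sqrt\rho}\le e^{\sqrt\rho\log K}=O(1)$. That theorem gives both lower bounds. □

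For example, take $D=N$, $K=N^3$, $\Delta=1/(4N)$ and $T=(K/\Delta)^6$. Every algorithm with guarantee (1) then has worst-case instability $\Omega(NK\log T/\Delta^2)$. This is $\Omega(N)$ times the bound for the eager version.

**Key idea of the proof.** In the hard market, $p_1$ displaces $p_2$ from its favorite arm, then $p_2$ displaces $p_3$, and so on. Each player in the chain has many spare arms that are slightly worse than its stable arm. If one spare arm of $p_k$ were slightly better instead, the chain would stop at $p_k$. Every later player would then keep its favorite arm, and each round it spent searching would cost constant regret.

A later player must therefore wait until $p_k$ has ruled out this alternative at error level about $\rho$. This takes order $K\log(1/\rho)/\Delta^2$ unstable rounds. The argument orders each pair of searches only with probability $1-\rho^{\Omega(1)}$, which can be too weak for a union bound along the chain. Lemma B.2 extracts $\Omega(D^{1-\sqrt\rho})$ searches, in expectation, that are all in order.

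**Shape of the trade-off.** In the regime of Corollary 5.3, the eager version has regret $O(K\log K/\Delta^2)$ and no dependence on $D$. Once $\rho\le\min\{\rho_0,1/\log^2D\}$, we have $D^{1-\sqrt\rho}\ge D/e$. The dependence on $D$ thus goes from absent to linear within a polylogarithmic range of regret bounds.

## 6 Search-then-Verify Algorithm for $\alpha$-condition

The second result of [11] concerns the $\alpha$-condition [3, 8] and uses the gap $\Delta_N$. We show that these two assumptions together remove the slowdown when $K\ge N^2$. The $\alpha$-condition asks for a left order and a right order, and we need only the first.

**Definition 6.1.** A market has a *left order* if the players can be numbered so that every arm that $p_i$ prefers to $m_i^*$ belongs to $\{m_1^*,\dots,m_{i-1}^*\}$.

### 6.1 Theoretical Results

**Theorem 6.2.** *If the market has a left order, and in particular under the $\alpha$-condition, Algorithm 1 satisfies*

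$$Ins(T)=O\left((K\log T+N^2\log K)/\Delta_N^2\right).$$

The proof is in Appendix D. The algorithm is unchanged, so it keeps the regret bound of Theorem 4.1. Neither assumption suffices alone. Serial dictatorships satisfy the $\alpha$-condition, so Theorem 5.1 forbids replacing $\Delta_N$ by $\Delta$. Theorem 5.2 forbids dropping the left order.

**Key idea of the proof.** A left order gives $r_i\le i$. Every arm outside $p_i$'s top $N$ is then worse than its stable arm by at least $(N+1-i)\Delta_N$. Only the last few players can have long searches among these arms, and the search times form a convergent series.

## 7 Conclusion

In this paper, we ask what it costs to remove $K$ from the main term of the player-optimal stable regret. For many arms and small gaps, the cost is $\Theta(DK\log K/\Delta^2)$ unstable rounds on top of the usual $\Theta(K\log T/\Delta^2)$. One algorithm attains this bound without knowing $\Delta$ or $D$. It also avoids the slowdown under the $\alpha$-condition when the top $N+1$ arms are separated and $K\ge N^2$.

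Two questions remain. Our bounds match up to constants when the regret is below $K/\Delta^2$ by a power of $K$, but we do not determine the exact trade-off closer to $K/\Delta^2$. Our algorithm is also centralized, and we do not know the communication cost of attaining the same bounds without a platform.

## References

[1] P. Auer, N. Cesa-Bianchi, and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47:235–256, 2002.

[2] S. Basu. Competing bandits in matching markets via super stability. arXiv:2506.15926, 2025.

[3] S. Basu, K. A. Sankararaman, and A. Sankararaman. Beyond $\log^2(T)$ regret for decentralized bandits in matching markets. In *ICML*, 2021.

[4] J. Chen, M. Gao, and Z. Zhang. Decentralized dynamic stable matching. arXiv:2610.41912, 2026.

[5] F. Ergün, S. Kannan, S. R. Kumar, R. Rubinfeld, and M. Viswanathan. Spot-checkers. *Journal of Computer and System Sciences*, 60(3):717–751, 2000.

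[6] D. Gale and L. S. Shapley. College admissions and the stability of marriage. *The American Mathematical Monthly*, 69(1):9–15, 1962.

[7] Z. Karnin. Verification based solution for structured MAB problems. In *NeurIPS*, 2016.

[8] A. Karpov. A necessary and sufficient condition for uniqueness consistency in the stable marriage matching problem. *Economics Letters*, 178:63–65, 2019.

[9] A. Kipnis and B. Patt-Shamir. A note on distributed stable matching. In *ICDCS*, 2009.

[10] F. Kong and S. Li. Player-optimal stable regret for bandit learning in matching markets. In *SODA*, 2023.

[11] F. Kong, Z. Wang, and S. Li. Improved analysis for bandit learning in matching markets. In *NeurIPS*, 2024.

[12] A. Kunisetty and A. Ghosh. Matching markets meet cumulative prospect theory: Towards optimal and adversarially robust learning. arXiv:2606.19883, 2026.

[13] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

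[14] L. T. Liu, H. Mania, and M. I. Jordan. Competing bandits in matching markets. In *AISTATS*, 2020.

[15] S. Mannor and J. N. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. *Journal of Machine Learning Research*, 5:623–648, 2004.

[16] D. G. McVitie and L. B. Wilson. The stable marriage problem. *Communications of the ACM*, 14(7):486–490, 1971.

[17] C. Qin and D. Russo. Optimizing adaptive experiments: A unified approach to regret minimization and best-arm identification. arXiv:2402.10592, 2024.

[18] A. Sankararaman, S. Basu, and K. A. Sankararaman. Dominate or delete: Decentralized competing bandits in serial dictatorship. In *AISTATS*, 2021.

[19] K. Wang, Y. Ye, and H. Zhong. Toward the optimal regret-instability trade-off in multi-armed bandits. arXiv:2608.17841, 2026.

[20] Z. Wang and S. Li. Optimal analysis for bandit learning in matching markets with serial dictatorship. *Theoretical Computer Science*, 1010:114703, 2024.

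[21] L. Xu, G. Ma, P. Weng, and Z. Xia. Exact regret frontiers and externality scheduling in centralized serial-dictatorship bandits. arXiv:2609.19963, 2026.

[22] Q. Zhang and L. Ying. Fast and regret optimal best arm identification: Fundamental limits and low-complexity algorithms. arXiv:2309.00591, 2023.

[23] Y. Zhang, S. Wang, and Z. Fang. Matching in multi-arm bandit with collision. In *NeurIPS*, 2022.

[24] Z. Zhong, W. C. Cheung, and V. Y. F. Tan. Achieving the Pareto frontier of regret minimization and best arm identification in multi-armed bandits. arXiv:2110.08627, 2021.

## A Proof of Theorem 4.1

For each call and each player-arm pair, we draw in advance an independent sequence from which the recorded rewards are read. A call with parameters $(\varepsilon,n)$ is *accurate* if

$$|\hat\mu_{i,j,s}-\mu_{i,j}|\le w(s)\quad\text{for all } i,\ j\text{ and }1\le s\le n.$$

In an accurate call, $\mathrm{LCB}_{i,j}\le\mu_{i,j}\le\mathrm{UCB}_{i,j}$ at all times. For a full arm, both bounds are within $2\varepsilon$ of $\mu_{i,j}$.

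The *loss* of $p_i$ in a round spent on $a_j$ is $\max\{\mu_i^*-\mu_{i,j},0\}\le1$. The regret is at most the expected total loss. Losses are nonnegative, so in the analysis we may let the last epoch run past round $T$.

Write $\varepsilon_\ell,n_\ell,n'_\ell$ for the parameters of epoch $\ell$. Let $\mathcal F_\ell$ be the event that one of its two calls is inaccurate. This event is independent of earlier epochs. By Lemma B.1,

$$\mathbb P(\mathcal F_\ell)\le\frac1{8K^2}+\frac1{8T^2}\le\frac1{4K^2}\le\frac1{16}.$$

By Lemma A.2, the epoch always lasts at most $NKn_\ell+2Kn'_\ell\le2K^2n'_\ell$ rounds. Hence $\mathcal F_\ell$ contributes at most $n'_\ell$ to its expected length and to each expected loss. Conditional on the epoch starting, Lemmas A.2, A.4 and A.5 give

$$\mathbb E[\text{length}]\le2DKn_\ell+(2K+1)n'_\ell=O\big(4^\ell K(\log T+D\log K)\big), \tag{2}$$

$$\begin{aligned}\mathbb E[\text{loss of }p_i]&\le(D+1)Nn_\ell+(N+1)n'_\ell+2K(1+4\varepsilon_\ell n'_\ell)\\&=O\big(4^\ell N(\log T+D\log K)+2^\ell K\log T\big).\end{aligned} \tag{3}$$

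Let $\ell_0$ be the first index with $\varepsilon_{\ell_0}<\Delta/4$, so that $2^{\ell_0}\le8/\Delta$. By Lemmas A.2 and A.5, an epoch $\ell\ge\ell_0$ ends in a commitment unless $\mathcal F_\ell$ occurs. The probability $q_\ell$ that epoch $\ell$ starts is therefore at most $\min\{1,16^{\ell_0-\ell}\}$. It follows that

$$\sum_{\ell\ge1}q_\ell\,2^{\beta\ell}=O(\Delta^{-\beta})\qquad\text{for }\beta\in\{1/2,1,2\}. \tag{4}$$

By Lemma A.5, committing to a matching other than $m^*$ requires an inaccurate call to VERIFY. At most $T$ epochs start, so this has probability at most $1/(8T)$. It adds at most $1$ to the regret and to the instability. Summing (2) and (3) with the weights $q_\ell$ now proves the first two bounds.

In the eager version, SEARCH lasts exactly $Kn_\ell$ rounds and causes loss at most $Kn_\ell$. Using these values in place of Lemma A.4 proves the other two bounds. □

A recorded sample of $(p_i,a_j)$ is *cheap* if $\mathrm{UCB}_{i,j}\ge\mu_i^*-2\varepsilon$ just before it is taken.

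**Lemma A.1.** *Consider an accurate call with parameters $(\varepsilon,n)$. If $g=\mu_i^*-\mu_{i,j}>0$, the number of cheap samples of $(p_i,a_j)$ is at most $\min\{n,\,1+n(4\varepsilon/g)^{3/2}\}$. The total loss of $p_i$ from cheap samples is at most $K(1+4\varepsilon n)$.*

*Proof.* No call records more than $n$ samples of a pair. Suppose a cheap sample is taken when $T_{i,j}=s\ge1$. Then $\mu_i^*-2\varepsilon\le\mu_{i,j}+2w(s)$. Since $w(s)\ge\varepsilon$, we get $g\le4w(s)$, that is, $s\le n(4\varepsilon/g)^{3/2}$. This proves the count.

If $g\le4\varepsilon$, the loss on $a_j$ is at most $gn\le4\varepsilon n$. Otherwise it is at most $g+gn(4\varepsilon/g)^{3/2}\le1+4\varepsilon n$. □

**Lemma A.2.** *In both versions, SEARCH lasts at most $NKn$ rounds. If the call is accurate, it returns either FAIL or the true GS proposal lists and $m^*$. If also $\varepsilon<\Delta/4$, it does not return FAIL.*

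*Proof.* Every round records a sample, because at Line 10 the first free player has a non-full arm. At most $NKn$ samples are recorded.

In an accurate call, an arm that passes Line 6 is the best arm in $\mathcal A_i$. The simulation is therefore an execution of GS on the true preferences, which proves the second claim. Since $m_i^*$ never rejects $p_i$ in such an execution,

$$m_i^*\in\mathcal A_i\text{ if }p_i\text{ is free, and a held }p_i\text{ is held by an arm of utility at least }\mu_i^*. \tag{5}$$

Now let $\varepsilon<\Delta/4$, and suppose that at Line 9 all live arms of a free player $p_i$ are full. The best arm $b\in\mathcal A_i$ is live, and hence full. By (5), every other $j\in\mathcal A_i$ has $\mu_{i,j}\le\mu_{i,b}-\Delta$. If such a $j$ were live, it would be full, and

$$\mathrm{UCB}_{i,j}\le\mu_{i,j}+2\varepsilon<\mu_{i,b}-2\varepsilon\le\mathrm{LCB}_{i,b},$$

a contradiction. So $b$ is the only live arm. An arm with the largest LCB is live, so that arm is $b$, and every other arm in $\mathcal A_i$ has its UCB below $\mathrm{LCB}_{i,b}$. The loop at Line 6 would then not have ended. □

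**Lemma A.3.** *In an accurate call to the ordinary SEARCH, $p_i$ takes a cheap sample in all but at most $Nn$ of the rounds in which it is free. In particular, it is free in at most $2Kn$ rounds.*

*Proof.* Consider the start of the last round in which $p_i$ is free. We claim that some non-full $j\in\mathcal A_i$ has $\mathrm{UCB}_{i,j}\ge\mu_i^*-2\varepsilon$. By (5), $m_i^*\in\mathcal A_i$. If $m_i^*$ is not full, take $j=m_i^*$. Otherwise take a live non-full arm $j$, which exists by Line 9. It satisfies $\mathrm{UCB}_{i,j}\ge\mathrm{LCB}_{i,m_i^*}\ge\mu_i^*-2\varepsilon$.

In every earlier round, this same $j$ was in $\mathcal A_i$, was not full, and had a UCB at least as large. So whenever $p_i$ is free, it takes a cheap sample unless another free player takes $a_j$ first. The other players record at most $(N-1)n$ samples of $a_j$, which proves the first claim. The second follows because $p_i$ records at most $Kn$ samples. □

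**Lemma A.4.** *An accurate call to the ordinary SEARCH lasts at most $2DKn$ rounds. The loss of each player in it is at most $(D+1)Nn+K(1+4\varepsilon n)$.*

*Proof.* Let $P_s$ be the set of proposals in the first $s$ steps of offline GS. We show by induction that if SEARCH plays round $2Kns+1$, then it has simulated all of $P_s$ before that round. This is trivial for $s=0$.

Suppose it plays round $2Kn(s+1)+1$ without having simulated some proposal in $P_{s+1}\setminus P_s$, made by $p_i$. Every earlier proposal of $p_i$ belongs to $P_s$ and is beaten by another proposal in $P_s$. By induction, $p_i$ is then free in all rounds from $2Kns+1$ to $2Kn(s+1)+1$. This contradicts Lemma A.3.

Once all proposals have been simulated, no player is free. The length is therefore at most $2Kn$ times the number of steps. It is also at most $NKn$, and hence at most $2DKn$.

By Lemmas A.1 and A.3, the loss of $p_i$ while free is at most $Nn+K(1+4\varepsilon n)$. By (5), a held player has a loss only when a free player takes its arm. Player $p_i$ is held by at most $r_i\le D$ different arms, and each is taken by free players at most $Nn$ times. □

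**Lemma A.5.** *Suppose a call to VERIFY is accurate. If it accepts, then $m=m^*$. If its input consists of the true GS proposal lists, then each player's loss is at most $Nn'+K(1+4\varepsilon n')$, and it accepts whenever $\varepsilon<\Delta/4$.*

*Proof.* If Line 14 accepts, every list is an initial segment of the player's true ranking. The simulation that produced the lists was then a complete execution of GS on the true preferences, so $m=m^*$.

Now suppose the lists are the true ones. All listed arms lie in $B$. Line 11 makes all arms in $B$ full, at a loss of at most $Nn'$. Afterwards $\mathrm{LCB}_{i,m_i}$ is fixed and is at least $\mu_i^*-2\varepsilon$. Every sample recorded at Line 13 is therefore cheap, and the other rounds have no loss. Lemma A.1 gives the loss bound.

Let $\varepsilon<\Delta/4$, and consider a comparison of $j_u$ with $j$ at Line 14. If $j$ is full, the comparison succeeds because $\mu_{i,j_u}-\mu_{i,j}\ge\Delta>4\varepsilon$. If $j$ is not full, it was skipped at some time, so $\mathrm{UCB}_{i,j}<\mathrm{LCB}_{i,j_r}$ from then on. This settles the case $u=r$. For $u<r$, the full case gives $\mathrm{LCB}_{i,j_r}\le\mathrm{UCB}_{i,j_r}<\mathrm{LCB}_{i,j_u}$, so the comparison again succeeds. □

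## B Technical Lemmas

**Lemma B.1.** *Let $x\ge K$. A call with $n\ge72\varepsilon^{-2}\log x$ is inaccurate with probability at most $1/(8x^2)$.*

*Proof.* For partial sums $Z_s$ of independent centered 1-subgaussian variables, the maximal inequality [13, Theorem 9.2] gives $\mathbb P(\max_{s\le u}|Z_s|\ge y)\le2e^{-y^2/(2u)}$.

Fix a pair and an integer $r\ge0$. For $n8^{-r-1}<s\le n8^{-r}$, we have $s\,w(s)\ge\varepsilon n2^{-r-1}$. A violation in this range has probability at most $2\exp(-2^r\varepsilon^2n/8)\le2x^{-9\cdot2^r}$. Summing over $r$ and over all pairs gives at most $4K^2x^{-9}\le4x^{-7}\le1/(8x^2)$, since $x\ge2$. □

Let $\mathrm{Ent}(x)=-x\log_2x-(1-x)\log_2(1-x)$.

**Lemma B.2.** *Let $D\ge2$ and $0<\eta\le1/4$. Let $\prec$ be a random transitive relation on $[D]$ such that $k\prec k'$ implies $k<k'$. Suppose that $\mathbb P(k\prec k')\ge1-\eta$ for all $k<k'$. Let $G\ge0$ be the largest length $g$ of a sequence $k_1\prec\dots\prec k_g\prec D$. Then*

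$$\mathbb E[G]\ge D^{1-\mathrm{Ent}(2\eta)}/8.$$

*Proof.* Choose $d\ge0$ with $2^{d+1}\le D<2^{d+2}$. Arrange $1,\dots,2^{d+1}-1$ in a complete binary search tree, which has $2^d$ leaves and $d$ internal levels. Call a level *wrong* for a leaf $k$ if $k$ and its ancestor at that level are not related by $\prec$. The number $b(k)$ of wrong levels has expectation at most $\eta d$.

Put $x=2\eta\le1/2$. Independently of $\prec$ and of each other, label the levels "left" with probability $x$, "right" with probability $x$, and leave them blank otherwise. Keep a leaf $k$ if

- $k\prec D$;
- every level that is wrong for $k$ has a label; and
- at every labeled level, the path from the root to $k$ turns in the labeled direction.

Two kept leaves $k<k'$ turn in different directions at their lowest common ancestor $v$. That level is therefore blank, and so is wrong for neither leaf. Thus $k\prec v\prec k'$, and the kept leaves form a sequence of the required kind.

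Given $\prec$, a leaf $k\prec D$ is kept with probability $x^{b(k)}(1-x)^{d-b(k)}$. This is a convex nonincreasing function of $b(k)$, and

$$\mathbb E[b(k)\mid k\prec D]\le\eta d/(1-\eta)\le xd.$$

By Jensen's inequality, each leaf is kept with probability at least $(1-\eta)2^{-d\,\mathrm{Ent}(x)}$. Since $2^d>D/4$, we obtain

$$\mathbb E[G]\ge\tfrac34\,2^{d(1-\mathrm{Ent}(x))}\ge\tfrac3{16}D^{1-\mathrm{Ent}(x)}.\qquad\square$$

## C Proof of Theorems 5.1 and 5.2

**The markets.** We use one family for each theorem. Each family specifies the arms' preferences and a set $\mathcal H_i$ of *high* arms for every player.

- *Family I, for Theorem 5.1.* All arms rank $p_1>p_2>\dots>p_N$. We set $\mathcal H_i=\{a_{i-1}\}$ for $2\le i\le D$, and $\mathcal H_i=\emptyset$ otherwise.
- *Family II, for Theorem 5.2.* For $l<N$, arm $a_l$ ranks $p_l$ first and $p_{l+1}$ second. Arm $a_N$ has utility $1$ for $p_N$ and at most $1/2$ for the others. The remaining arm preferences are fixed arbitrarily. We set $\mathcal H_i=\{a_1,\dots,a_{N-1}\}\setminus\{a_i\}$.

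In the *base market* of either family, the utilities of $p_i$ are as follows.

- The high arms have utilities $1,1-\Delta,1-2\Delta,\dots$. For $2\le i\le D$, the utility $1$ goes to $a_{i-1}$.
- Arm $a_i$ has utility $1/2$.
- The other arms have distinct utilities in $[1/2-3\Delta,\,1/2-\Delta]$, of which the two largest are $1/2-\Delta$ and $1/2-2\Delta$.

Call $a_{N+1},\dots,a_K$ the *spare* arms. For $k<D$ and $j>N$, the *alternative $(k,j)$* raises $\mu_{k,j}$ to $1/2+\Delta$ and changes nothing else. Write $\mathbb P_0$ and $\mathbb P_{k,j}$ for the laws of the history in these markets.

The rest of the proof is the same for both families. Put $H=K/\Delta^2$. The hypotheses imply

$$H\ge256,\qquad KH\le T^{1/3},\qquad T\ge2^{30},\qquad\log T\le T^{1/6}. \tag{6}$$

We define three counts over the first $t$ rounds.

- $U(t)$ counts the rounds whose matching is not $\{(p_i,a_i):i\in[N]\}$.
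- $S_k(t)$ counts the rounds in which $p_k$ is matched with a spare arm.
- $C_k(t)$ counts the rounds in which $p_k$ is matched with a spare arm or with $a_k$.

By Lemma C.1, the instability of the base market is $\mathbb E_0[U(T)]$.

Let $k<k'\le D$. By the same lemma, $p_{k'}$ has stable utility $1$ in alternative $(k,j)$. Its expected regret there is nonnegative in every round, and is at least $1/2$ in each round counted by $C_{k'}$. If all regrets in the alternatives are at most $R$, Markov's inequality gives

$$\mathbb P_{k,j}\big(C_{k'}(T)\ge y\big)\le2R/y\qquad\text{for all }y>0. \tag{7}$$

**The $\log T$ term.** If some player has regret above $H\log T$ in some alternative, then that market has instability above $H\log T$, and (a) holds. So assume (7) with $R=H\log T$. This assumption also holds in part (b).

Let $s=H\log T/768$, which is at most $T/2$ by (6), and let $E=\{U(T)\le s\}$. On $E$ we have $S_1(T)\le s$ and $C_2(T)\ge T/2$. By (6) and (7), $\mathbb P_{1,j}(E)\le4H\log T/T\le4T^{-1/2}$. Lemma C.2 with $\tau=T$ gives

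$$\mathbb P_0(E)\le2T^{1/8}\big(4T^{-1/2}\big)^{3/4}=2^{5/2}T^{-1/4}\le1/2.$$

Hence

$$\mathbb E_0[U(T)]\ge H\log T/1536, \tag{8}$$

which proves (a).

**Ordering two searches.** Now assume (7) with $R=\rho H$, and take $\rho_0\le1/e$. Set

$$h=\lceil H\log(1/\rho)/3072\rceil.$$

Since $\rho\ge1/T$, (6) gives $Dh\le KH\log T\le T$.

For $k\in[D]$, let $\tau_k$ be the first round $t\le T$ with $C_k(t)=h$, and let $V_k=U(\tau_k)$. If there is no such round, set $\tau_k=V_k=\infty$. Define

$$k\prec k'\iff k<k'\ \text{ and }\ V_{k'}\ge V_k+h,$$

where the last inequality is taken to hold whenever $V_{k'}=\infty$. This relation is transitive.

Fix $k<k'$. We claim that $k\not\prec k'$ implies the event

$$E_{k,k'}=\{\tau_{k'}\le T\ \text{ and }\ S_k(\tau_{k'})\le2h\}.$$

Indeed, $V_{k'}$ is then finite, so $\tau_{k'}\le T$. If $\tau_k\ge\tau_{k'}$, then $S_k(\tau_{k'})\le C_k(\tau_{k'})\le h$. Otherwise, since every round counted by $S_k$ is also counted by $U$,

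$$S_k(\tau_{k'})\le S_k(\tau_k)+V_{k'}-V_k<2h.$$

The event $E_{k,k'}$ is determined by time $\min\{\tau_{k'},T\}$ and implies $C_{k'}(T)\ge h$. By (7), $\mathbb P_{k,j}(E_{k,k'})\le2\rho H/h\le6144\rho$. Also $e^{192h/H}\le e\rho^{-1/16}$, because $H\ge256$. Lemma C.2 with $s=2h$ gives

$$\mathbb P_0(k\not\prec k')\le2e\rho^{-1/16}(6144\rho)^{3/4}\le4000\rho^{11/16}=:\eta.$$

**Ordering many searches.** Since $11/16>1/2$, we can choose the absolute constant $\rho_0$ so that $\eta\le1/4$ and $\mathrm{Ent}(2\eta)\le\sqrt\rho$ for all $\rho\le\rho_0$. With $G$ as in Lemma B.2,

$$\mathbb E_0[G]\ge D^{1-\sqrt\rho}/8.$$

Let $Y$ be the number of rounds in which $p_D$ is not matched with $a_D$. There are two cases.

- If $\tau_D\le T$, then $U(T)\ge V_D\ge Gh$, and $Y\ge\tau_D-h\ge V_D-h\ge(G-1)h$.
- If $\tau_D=\infty$, then $U(T)\ge Y\ge T-h\ge(D-1)h\ge Gh$.

In both cases $U(T)\ge Gh$, so

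$$\mathbb E_0[U(T)]\ge hD^{1-\sqrt\rho}/8.$$

Averaging this with (8) proves (b).

In both cases we also have $Y\ge(G-1)h$. In Family II, $D=N$, and arm $a_N$ loses at least $1/2$ in every round counted by $Y$ and nothing in the other rounds. If $N^{1-\sqrt\rho}\ge16$, its regret in the base market is at least

$$\tfrac h2\big(\mathbb E_0[G]-1\big)\ge hN^{1-\sqrt\rho}/32.$$

This completes the proof of both theorems. □

**Lemma C.1.** *In either family, the unique stable matching of the base market is $\{(p_i,a_i):i\in[N]\}$. In alternative $(k,j)$, we have $\mu_i^*=1$ for all $k<i\le D$. All these markets belong to the class $\mathcal C$ of the corresponding theorem.*

*Proof.* In both families, the high arms have utility at least $3/4\ge1/2+2\Delta$, and all utilities lie in $(0,1]$.

*Family I.* In a serial dictatorship, the unique stable matching is obtained by letting the players choose in order. In the base market, each $p_i$ chooses $a_i$. In alternative $(k,j)$, player $p_k$ chooses $a_j$, each $p_i$ with $k<i\le D$ chooses $a_{i-1}$, and every other $p_i$ chooses $a_i$.

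Every stable arm has utility at least $1/2$. For each player, the arms of utility at least $1/2$ together with the next arm are $\Delta$-separated. So the gap is at least $\Delta$. After the first step of offline GS, only $p_s$ can propose in step $s$, and only for $s\le D$. So the depth is at most $D$.

*Family II.* In the base market, each player's top $N-1$ arms are $a_1,\dots,a_{N-1}$. In any stable matching, some player has none of them. If that player were $p_l$ with $l<N$, it would block with $a_l$. So it is $p_N$.

For $l<N$, arm $a_l$ is the favorite of $p_{l+1}$ and ranks only $p_l$ above $p_{l+1}$. So if $a_l$ is not matched with $p_{l+1}$, stability forces it to be matched with $p_l$. Applying this for $l=N-1,N-2,\dots,1$ matches each $a_l$ with $p_l$. Player $p_N$ must then have its best remaining arm, $a_N$.

In alternative $(k,j)$, match $p_i$ with $a_i$ for $i<k$, match $p_k$ with $a_j$, and match $p_i$ with $a_{i-1}$ for $i>k$. Every arm that a player prefers to its partner is among $a_1,\dots,a_{N-1}$. For $l<k$, arm $a_l$ has its favorite. For $k\le l<N$, arm $a_l$ prefers only $p_l$ to its partner, and $p_l$ prefers its own partner to $a_l$. The matching is therefore stable. It gives utility $1$ to each $p_i$ with $i>k$, so $m^*$ does as well.

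Finally, a player whose utilities are unchanged has at least $N-2$ high arms, followed by utilities $1/2$, $1/2-\Delta$ and $1/2-2\Delta$. In alternative $(k,j)$, player $p_k$ has $N-2$ high arms, followed by $1/2+\Delta$, $1/2$ and a utility of at most $1/2-\Delta$. Hence $\Delta_N\ge\Delta$ in all these markets. □

**Lemma C.2.** *Let $k<D$, let $\tau\le T$ be a stopping time, and let $E$ be an event determined by time $\tau$ on which $S_k(\tau)\le s$. Then*

$$\mathbb P_0(E)\le2e^{96s/H}\max_{j>N}\mathbb P_{k,j}(E)^{3/4}.$$

*Proof.* Let $n_j$ be the number of rounds up to $\tau$ in which $p_k$ is matched with $a_j$, and put $u=4s/K\ge2s/(K-N)$. On $E$, at least half of the spare arms have $n_j\le u$. By averaging, some fixed $j>N$ satisfies

$$\mathbb P_0(E)\le2\,\mathbb P_0(E,\ n_j\le u).$$

Let $\theta\le4\Delta$ be the increase of $\mu_{k,j}$ in alternative $(k,j)$. Let $W$ be the sum of $X_k(t)-1/2-\Delta$ over the $n_j$ rounds above. The likelihood ratio of $\mathbb P_0$ to $\mathbb P_{k,j}$ at time $\tau$ is $\Lambda=\exp(-\theta W-\theta^2n_j/2)$. Therefore

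$$\Lambda^4=\exp\big(-4\theta W-8\theta^2n_j\big)\cdot\exp\big(6\theta^2n_j\big).$$

Under $\mathbb P_{k,j}$, the first factor is a Gaussian exponential martingale evaluated at a bounded stopping time, so it has mean one. Hölder's inequality gives

$$\mathbb P_0(E,\ n_j\le u)=\mathbb E_{k,j}\big[\Lambda\,\mathbb 1\{E,\ n_j\le u\}\big]\le\mathbb P_{k,j}(E)^{3/4}\,e^{3\theta^2u/2}.$$

The lemma follows because $3\theta^2u/2\le96s/H$. □

## D Proof of Theorem 6.2

Number the players by the left order, so that $r_i\le i$. Every arm $a_j$ outside $p_i$'s top $N$ then satisfies

$$\mu_i^*-\mu_{i,j}\ge(N+1-i)\Delta_N.$$

Consider an accurate call to SEARCH, and split the rounds in which $p_i$ is free into three groups.

- By Lemma A.3, at most $Nn$ rounds have no cheap sample.
- At most $Nn$ rounds record a sample of one of $p_i$'s top $N$ arms.
- The remaining rounds are cheap samples of the other arms, which Lemma A.1 bounds.

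Some player is free in every round. Since $\sum_{k\ge1}k^{-3/2}<3$, the length of the call is at most

$$\sum_{i=1}^N\left(2Nn+K+Kn\Big(\frac{4\varepsilon}{(N+1-i)\Delta_N}\Big)^{3/2}\right)\le2N^2n+NK+3Kn\Big(\frac{4\varepsilon}{\Delta_N}\Big)^{3/2}.$$

We use this in place of $2DKn_\ell$ in (2). Conditional on starting, epoch $\ell$ has expected length

$$O\left(4^\ell\big(K\log T+N^2\log K\big)+NK+2^{\ell/2}\,\frac{K\log K}{\Delta_N^{3/2}}\right).$$

Utilities lie in $(0,1]$, so $(N-1)\Delta_N\le1$, and hence $NK\le2K/\Delta_N\le2^\ell K/\Delta_N$. We now sum over epochs using (4) and $\Delta\ge\Delta_N$. A wrong commitment adds at most $1$, as in Appendix A. Therefore

$$Ins(T)=O\left(\frac{K\log T+N^2\log K}{\Delta_N^2}\right).\qquad\square$$
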